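# Canonical Relation Bases by Reversing a Hermite Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M\in\mathbb K[x]^{n\times n}$ be in Hermite form with determinant of degree $D$, and let $F\in\mathbb K[x]^{m\times n}$ be reduced modulo $M$. Neiger and Vu proved that, for any shift, the shifted Popov basis of the relations $pF=0 \bmod M$ can be computed deterministically in $\tilde O(m^{\omega-1}D+n^\omega D/m)$ field operations, where $\omega$ is the exponent of matrix multiplication.

We give a short proof of this theorem. It is a reduction, with no recursion and no modular products, to two earlier algorithms: one for Hermite forms and one for approximant bases. The main observation is that, once the columns are sorted by shift, reversing the Hermite form turns shifted row reduction into a single approximation problem. The total order of that problem is the degree of the determinant, however large the shift is.

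**Keywords.** Polynomial matrix; relation basis; shifted Popov form; Hermite form; approximant basis.

## 1. Introduction

Throughout, $\mathbb K$ is an arbitrary field, vectors are rows, and $\langle A\rangle$ is the $\mathbb K[x]$-module spanned by the rows of a matrix $A$. We write $\operatorname{cdeg}(A)$ for the tuple of its column degrees. For an integer tuple $s$, we let $|s|$ be its sum and $X^s=\operatorname{diag}(x^{s_1},x^{s_2},\ldots)$. Tuples are compared entry by entry.

**Relations.** A nonsingular $M\in\mathbb K[x]^{n\times n}$ and a matrix $F\in\mathbb K[x]^{m\times n}$ define the module
$$\mathcal R(M,F)=\{p\in\mathbb K[x]^{1\times m}\mid pF\in\langle M\rangle\}.$$
It contains $\det(M)\,\mathbb K[x]^{1\times m}$, so it is free of rank $m$. When $M=X^h$, its elements are called *approximants* of $F$ at order $h$. A general diagonal $M$ gives a system of modular equations [12]; see [2] for a recent application. When $F$ is the identity, the module is $\langle M\rangle$.

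**Normal forms.** Fix a *shift* $s\in\mathbb Z^N$. The *$s$-degree* of $p\in\mathbb K[x]^{1\times N}$ is $\max_j(\deg p_j+s_j)$. For a nonsingular $P\in\mathbb K[x]^{N\times N}$, let $t=\operatorname{rdeg}_s(P)$ list the $s$-degrees of its rows. The *$s$-leading matrix* $\operatorname{lm}_s(P)$ has as entry $(i,j)$ the coefficient of $x^{t_i-s_j}$ in $P_{ij}$.

**Definition 1.1** (see [1, 10]). A nonsingular matrix $P$ is

- *$s$-reduced* if $\operatorname{lm}_s(P)$ is invertible;
- *normalized* if each diagonal entry is monic and has larger degree than all other entries of its column;
- in *$s$-Popov form* if it is normalized and $\operatorname{lm}_s(P)$ is unit lower triangular;
- in lower (upper) *Hermite form* if it is normalized and lower (upper) triangular.

A submodule of $\mathbb K[x]^{1\times N}$ of rank $N$ has exactly one basis in $s$-Popov form and exactly one in lower Hermite form. For the module $\langle A\rangle$, we call these the $s$-Popov form and the Hermite form of $A$. The column degree of the $s$-Popov basis is the *$s$-minimal degree* of the module.

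> **Problem 1.** Given $M$ and $F$ as above and $s\in\mathbb Z^m$, compute the $s$-Popov basis of $\mathcal R(M,F)$.

**The theorem of Neiger and Vu.** As in [13], costs count operations in $\mathbb K$. Two $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations, and $\tilde O$ hides logarithmic factors. Our aim is a simpler proof of the following result, which contains [13, Thm. 1.2].

**Theorem 1.2.** *Suppose that $M$ is in upper or lower Hermite form, or merely normalized, and that $\operatorname{cdeg}(F)<\operatorname{cdeg}(M)$. Let $D=\deg\det M$. For every shift, Problem 1 can be solved deterministically in*
$$\tilde O\big((m+n)^{\omega-1}D\big)\subseteq\tilde O\big(m^{\omega-1}D+n^\omega D/m\big)$$
*operations in $\mathbb K$.*

The bound on the right is that of [13]. The inclusion holds because $n^{\omega-1}\le n^\omega/m$ when $n\ge m$. We claim no gain in speed, since the left bound also follows from the right one by padding $F$ with zero rows.

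The case $M=X^h$ was settled for arbitrary shifts by Jeannerod, Neiger, Schost and Villard [7], and the logarithmic factors were later improved in [9]. Neiger [12] treated diagonal $M$.

The proof in [13], the only one we know for Hermite forms, extends the recursion of [12]. It halves $M$ and links the two halves by a remainder $PF\bmod M$. Computing this remainder takes three nested algorithms built on high-order lifting [15]. There are two base cases: a linear algebra algorithm from [8], and the algorithm of [12] for $n=1$, which has its own recursion on the shift. At each inner node, the basis is rebuilt from its minimal degree.

**Shifted Popov forms.** For a nonsingular $N\times N$ matrix $A$, the *generic determinant bound* of [5] is $D_A=\max_\pi\sum_i\max(0,\deg A_{i,\pi(i)})$, where $\pi$ ranges over all permutations. It satisfies
$$\deg\det A\le D_A\le|\operatorname{cdeg}(A)|.$$

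**Theorem 1.3** ([13, Thm. 1.3]). *Let $A\in\mathbb K[x]^{N\times N}$ be nonsingular, and let $d\ge1$ be an integer with $D_A\le Nd$. For every shift $s$, the $s$-Popov form of $A$ can be computed deterministically in $\tilde O(N^\omega d)$ operations in $\mathbb K$.*

Neiger and Vu deduce this from their theorem on relations. We prove it directly and obtain Theorem 1.2 from it.

**Our approach.** Sort the columns so that $s$ is nondecreasing, and take the lower Hermite form $H$, of column degree $h$. Then $H$ is already reduced for the shift $s-h$. It remains to raise the shift by $h$, whose sum is only $\deg\det H$. After the substitution $x\mapsto1/x$, this is an approximation problem at order $h$ (Lemma 3.1).

One application of this lemma gives the $s$-minimal degree, and a second gives the Popov form. The recursion of [13], its division and remainder algorithms, and its treatment of $n=1$ are no longer needed. The case $D<m$ takes one Gaussian elimination.

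Beyond classical facts, we use two results as black boxes: the approximant algorithm of [7] and the Hermite form algorithm of Labahn, Neiger and Zhou [11]. Both are substantial, but both predate [13] and are used there, the first for its main theorem and the second for its application to Popov forms. The first is used here only for moduli $X^h$, and the second covers only the Hermite shift. The step they leave open, from a Hermite form to an arbitrary shift, is the one for which [13] calls its main algorithm. We prove that step in full.

**Related techniques.** Several ingredients come from earlier work.

- Reversal is the classical way to turn degree conditions into order conditions, and approximants are used for unshifted row reduction in [4].
- The closest relative of Lemma 3.1 is the change of shift in [8, Sec. 5]. It uses a kernel basis, at a cost that grows with the shifts. Sorted shifts are exploited in [12, Sec. 2.2].
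- Finding the degrees first and the basis afterwards is the strategy of [6, 7, 11, 12, 13].
- Section 4.1 adapts the elimination on the leading matrix of Sarkar and Storjohann [14].
- Section 4.2 adapts [11, Sec. 5], with the partial linearization of [5, 16].

The contribution here is Lemma 3.1, which we have not found in the literature, and the short route to Theorem 1.2 that it opens.

**Outline.** Section 2 states the results we cite. Section 3 computes a shifted reduced basis in factored form. Section 4 derives Theorem 1.3, and Section 5 derives Theorem 1.2.

## 2. Preliminaries on reduced bases and known algorithms

**Degrees.** The definitions give the following criterion:

> $(\ast)$ A square polynomial matrix $R$ is $s$-reduced, with $\operatorname{rdeg}_s(R)=t$ and $\operatorname{lm}_s(R)=C$, if and only if $X^{-t}RX^s$ is a polynomial in $1/x$ with invertible constant term $C$.

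We also use three classical facts [10, Sec. 6.3].

- If $R$ is $s$-reduced and $t=\operatorname{rdeg}_s(R)$, then the $s$-degree of $uR$ equals the $t$-degree of $u$. This is the *predictable degree property*.
- For $A$ nonsingular, $\mathbb K[x]^{1\times N}/\langle A\rangle$ has dimension $\deg\det A$ over $\mathbb K$.
- If $P$ is normalized, then $\det P$ is monic of degree $|\operatorname{cdeg}(P)|$.

**Leading monomials.** Let $e_1,\ldots,e_N$ be the unit vectors. Order the monomials $x^ke_j$ by comparing the pairs $(k+s_j,\,j)$ lexicographically, and denote this order by $\prec$. In a row of $s$-degree $t$, the leading monomial is $x^{t-s_j}e_j$, where $j$ is the last nonzero position in the corresponding row of the $s$-leading matrix.

Given $\delta\in\mathbb Z_{\ge0}^N$, call $x^ke_j$ *standard* if $k<\delta_j$. Then $P$ is in $s$-Popov form with column degree $\delta$ exactly when each row $i$ has leading term $x^{\delta_i}e_i$ and all its other monomials are standard.

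**Known algorithms.** All algorithms below are deterministic, and $d$ is a positive integer.

**Theorem 2.1** ([11, Thm. 1.2]). *The Hermite form of a nonsingular $A\in\mathbb K[x]^{N\times N}$ with $D_A\le Nd$ can be computed in $\tilde O(N^\omega d)$ operations.*

The reference works with column operations. Transposing, and reversing the order of rows and columns, gives our convention and preserves $D_A$.

**Theorem 2.2** ([7, Thm. 1.4]). *Let $h\in\mathbb Z_{\ge0}^N$ with $|h|\le Nd$, and let $B\in\mathbb K[x]^{N\times N}$ be given with its column $j$ truncated modulo $x^{h_j}$. For every $s\in\mathbb Z^N$, the $s$-Popov basis of $\mathcal R(X^h,B)$ can be computed in $\tilde O(N^\omega d)$ operations.*

The reference allows any number of columns, takes positive orders, and focuses on total order at least about $N$. To be in that setting, drop the columns of order $0$ and append a zero column of order $N$.

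**Theorem 2.3** (Gaussian elimination; see [3]).

1. *Given an invertible $C\in\mathbb K^{N\times N}$, one can compute $C^{-1}$ and a factorization $C=L\Pi L'$ in $\tilde O(N^\omega)$ operations. Here $\Pi$ is a permutation matrix and $L,L'$ are lower triangular.*
2. *Given $C\in\mathbb K^{m\times D}$ with $m\ge D$, let $J$ index the rows that are not in the span of the preceding rows. One can compute $J$, and express every other row in terms of the rows of $J$ that precede it, in $\tilde O(mD^{\omega-1})$ operations.*

The factorization is a Bruhat decomposition. It is obtained from the LEU decomposition [3, Sec. 6.1] of $C$ with its columns reversed. The set $J$ is the row rank profile.

## 3. Shifted reduction from one approximant basis

The whole proof rests on the next lemma.

**Lemma 3.1.** *Let $s_1\le\cdots\le s_N$, and let $H\in\mathbb K[x]^{N\times N}$ be in lower Hermite form with column degree $h$. Then*
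$$B=X^s\,H(1/x)\,X^{h-s}$$
*is a polynomial matrix. Let $Q$ be the $s$-Popov basis of $\mathcal R(X^h,B)$, and put*
$$t=\operatorname{rdeg}_s(Q),\qquad G=QBX^{-h},\qquad U=X^t\,Q(1/x)\,X^{-s}.$$
*Then $U$ is a unimodular polynomial matrix with $\deg U_{ij}\le t_i-s_j$. The matrix $UH$ is $s$-reduced, with $\operatorname{rdeg}_s(UH)=t$ and $\operatorname{lm}_s(UH)=G(0)$.*

*Proof.* We have $B_{ij}=x^{s_i-s_j}\cdot x^{h_j}H_{ij}(1/x)$. This is zero for $i<j$, and both factors are polynomials for $i\ge j$. Since $H$ is normalized, $B(0)$ is the identity.

The rows of $Q$ are approximants, so $G$ is polynomial. Moreover,
$$\det Q\cdot\det B=x^{|h|}\det G.$$
As $\det B(0)=1$, the power $x^{|h|}$ divides $\det Q$. The approximants are defined by $|h|$ linear conditions over $\mathbb K$, so $\deg\det Q\le|h|$. Hence $\det Q=x^{|h|}$ and $\det G(0)=1$.

The bound $\deg Q_{ij}\le t_i-s_j$ shows that $U_{ij}=x^{t_i-s_j}Q_{ij}(1/x)$ is a polynomial of degree at most $t_i-s_j$. Since $Q$ is in $s$-Popov form, $t=s+\operatorname{cdeg}(Q)$, so $|t|=|s|+|h|$. Therefore $\det U=x^{|t|-|h|-|s|}=1$.

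Finally,
$$X^{-t}\,(UH)\,X^s=Q(1/x)\,X^{-s}HX^s=G(1/x),$$
and $(\ast)$ gives the remaining claims. ∎

For a large shift, $B$, $U$ and $UH$ may have large degrees, so we do not write them out. We keep $UH$ as a product, and we store $U$ as the triple $(Q,t,s)$.

> **Algorithm 1: FactoredReduction**
>
> *Input:* a nonsingular $A\in\mathbb K[x]^{N\times N}$ and $s\in\mathbb Z^N$.
>
> *Output:* $(U,H,t,C)$ such that
> - $H$ is a basis of $\langle A\rangle$ with $|\operatorname{cdeg}(H)|=\deg\det A$;
> - $UH$ is an $s$-reduced basis of $\langle A\rangle$, with $s$-row degree $t$ and $s$-leading matrix $C$;
> - row $i$ of $U$ has degree at most $t_i-\min(s)$.
>
> *Steps:*
> 1. Sort $s$ in nondecreasing order, and permute the columns of $A$ accordingly.
> 2. Compute the lower Hermite form $H$ of $A$.
> 3. Compute $Q$, $t$ and $C=G(0)$ as in Lemma 3.1. The triple $(Q,t,s)$, with $s$ sorted, represents $U$.
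> 4. Undo the permutation on the columns of $H$ and $C$, and return $(U,H,t,C)$.

**Proposition 3.2.** *Algorithm 1 meets its specification. If $D_A\le Nd$ for an integer $d\ge1$, it takes $\tilde O(N^\omega d)$ operations.*

*Proof.* Permuting the columns together with the shift preserves shifted row degrees and permutes the columns of the leading matrix. The specification thus follows from Lemma 3.1.

Theorem 2.1 covers Step 2, and $|h|=\deg\det A\le Nd$. Step 3 reads column $j$ of $B$ only up to degree $h_j$. Each such coefficient is zero or a coefficient of $H$. Theorem 2.2 then gives $Q$, and hence $t$.

Let $\gamma=\operatorname{cdeg}(Q)$, and write $[f]_\ell$ for the coefficient of $x^\ell$ in $f$, which is zero for $\ell<0$. Then
$$C_{ij}=[(QB)_{ij}]_{h_j}=\sum_{k=1}^N\sum_{\ell=0}^{\gamma_k}[Q_{ik}]_\ell\,[B_{kj}]_{h_j-\ell}.$$
There are $N+|\gamma|=N+|h|$ pairs $(k,\ell)$. So $C$ is the product of constant matrices of sizes $N\times(N+|h|)$ and $(N+|h|)\times N$, which costs $O(N^\omega d)$. ∎

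## 4. Computing the shifted Popov form

In this section, $A\in\mathbb K[x]^{N\times N}$ is nonsingular and $d\ge1$ is an integer with $D_A\le Nd$. Let $P$ be the $s$-Popov form of $A$ and $\delta=\operatorname{cdeg}(P)$. Then $|\delta|=\deg\det A\le Nd$.

### 4.1 Finding the minimal degree

The outputs $t$ and $C$ of Algorithm 1 determine $\delta$.

**Lemma 4.1.** *Let $R$ be an $s$-reduced basis of $\langle A\rangle$, with its rows ordered so that $t=\operatorname{rdeg}_s(R)$ is nondecreasing. Write $\operatorname{lm}_s(R)=L\Pi L'$ as in Theorem 2.3, with the ones of $\Pi$ at positions $(i,\pi(i))$. Then $\delta_{\pi(i)}=t_i-s_{\pi(i)}$ for all $i$.*

*Proof.* Since $t$ is nondecreasing and $L$ is lower triangular, $X^tL^{-1}X^{-t}$ is polynomial, and its determinant is a nonzero constant. Thus $W=X^tL^{-1}X^{-t}R$ is a basis of $\langle A\rangle$. By $(\ast)$, it has $s$-row degree $t$ and $s$-leading matrix $\Pi L'$. Its row $i$ therefore has leading monomial $x^{t_i-s_{\pi(i)}}e_{\pi(i)}$.

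Consider any basis whose leading monomials are $x^{k_j}e_j$, one for each $j$. Nonzero multiples of distinct rows have distinct leading monomials, so the largest of these survives in a sum. Hence $k_j$ is the least $k$ such that $x^ke_j$ is the leading monomial of an element of the module. This description does not depend on the basis. Applying it to $W$ and to $P$ proves the lemma. ∎

For example, with $s=(0,0)$, Lemma 3.1 gives
$$H=\begin{bmatrix}x^3&0\\x^2&1\end{bmatrix},\quad B=\begin{bmatrix}1&0\\x&1\end{bmatrix},\quad Q=\begin{bmatrix}x&-1\\0&x^2\end{bmatrix},\quad UH=\begin{bmatrix}0&-x\\x^2&1\end{bmatrix}.$$
Here $t=(1,2)$ and $\pi$ swaps the two indices, so $\delta=(2,1)$. In particular, $\delta$ need not equal $\operatorname{cdeg}(Q)$.

### 4.2 Finding the basis

Once $\delta$ is known, it suffices to find a $\mathbb K$-basis of
$$V=\{p\in\langle A\rangle\mid \deg p_j\le\delta_j\text{ for all }j\}.$$
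The reason is the following form of [7, Lem. 4.1].

**Lemma 4.2.** *The rows of $P$ are a $\mathbb K$-basis of $V$. Each $p\in V$ equals $\lambda P$, where $\lambda_j=[p_j]_{\delta_j}$.*

*Proof.* Since $P$ is normalized, it is $(-\delta)$-reduced, with $(-\delta)$-row degree zero and the identity as leading matrix. By the predictable degree property, $\lambda P$ lies in $V$ if and only if $\lambda$ is constant. In that case, the coefficient of $x^{\delta_j}$ in entry $j$ of $\lambda P$ is $\lambda_j$. ∎

To balance the degree bounds, we cut each $p_j$ into pieces of at most $d$ coefficients. Index the pieces by the pairs $(j,k)$ with $0\le k\le\lfloor\delta_j/d\rfloor$, listed by increasing $k$ and then increasing $j$. Their number $\bar N$ satisfies $N\le\bar N\le2N$. Let $E$ be the $\bar N\times N$ matrix whose row $(j,k)$ is $x^{kd}e_j$, and set
$$c_{j,k}=\min(d-1,\ \delta_j-kd).$$
Then $q\mapsto qE$ is a $\mathbb K$-linear bijection
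$$\{q\mid\deg q_{j,k}\le c_{j,k}\text{ for all }j,k\}\ \longrightarrow\ \{p\mid\deg p_j\le\delta_j\text{ for all }j\}.\tag{1}$$

Let $H$ be the basis of $\langle A\rangle$ returned by Algorithm 1. Form the $\bar N\times\bar N$ matrix $\bar A$ from the rows of $[H\ \ 0]$, followed by the rows $e_{j,k}-x^de_{j,k-1}$ for $k\ge1$. This matrix is block lower triangular, and its diagonal blocks are $H$ and a unit triangular matrix. It has at most $N$ added rows, each with one nonconstant entry. Hence
$$\deg\det\bar A=\deg\det A\le Nd,\qquad|\operatorname{cdeg}(\bar A)|\le2Nd.\tag{2}$$
The added rows are sent to zero by $E$. Modulo these rows, every $q$ is congruent to $[qE\ \ 0]$. It follows that
$$\langle\bar A\rangle=\{q\mid qE\in\langle A\rangle\}.\tag{3}$$

**Lemma 4.3.** *Let $\bar R$ be a $(-c)$-reduced basis of $\langle\bar A\rangle$, and let $\bar R_0$ consist of its rows of $(-c)$-degree zero. The rows of $\bar R_0E$ are a $\mathbb K$-basis of $V$.*

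*Proof.* Let $\bar V$ be the space of elements of $\langle\bar A\rangle$ of $(-c)$-degree at most zero. By (1) and (3), multiplication by $E$ is an isomorphism from $\bar V$ to $V$.

Let $r_i$ be the rows of $\bar R$ and $\bar t_i$ their $(-c)$-degrees. By the predictable degree property, the vectors $x^\ell r_i$ with $0\le\ell\le-\bar t_i$ form a basis of $\bar V$. It remains to show that no $\bar t_i$ is negative.

If $\bar t_i<0$, then $p=r_iE$ is nonzero and both $p$ and $xp$ lie in $V$. The latter forces $\deg p_j<\delta_j$ for all $j$. Then $p=0$ by Lemma 4.2, a contradiction. ∎

> **Algorithm 2: ShiftedPopov**
>
> *Input:* a nonsingular $A\in\mathbb K[x]^{N\times N}$ and $s\in\mathbb Z^N$.
>
> *Output:* the $s$-Popov form of $A$.
>
> 1. $(U,H,t,C)\leftarrow\mathrm{FactoredReduction}(A,s)$.
> 2. Sort $t$, permute the rows of $C$ accordingly, and find $\delta$ by Lemma 4.1.
> 3. Build $E$, $c$ and $\bar A$, taking $d=\max(1,\lceil|\delta|/N\rceil)$.
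> 4. $(\bar U,\bar H,\bar t,\bar C)\leftarrow\mathrm{FactoredReduction}(\bar A,-c)$.
> 5. Let $\bar U_0$ consist of the rows $i$ of $\bar U$ with $\bar t_i=0$. Compute $R=(\bar U_0\bar H)E$.
> 6. Return $\Lambda^{-1}R$, where $\Lambda_{ij}=[R_{ij}]_{\delta_j}$.

The construction above uses $d$ only through the bound $|\delta|\le Nd$. Step 3 takes the least positive integer with this property, so the algorithm does not need to know $D_A$.

**Proposition 4.4.** *Algorithm 2 returns the $s$-Popov form of $A$. If $D_A\le Nd$ for an integer $d\ge1$, it takes $\tilde O(N^\omega d)$ operations.*

*Proof.* By Lemma 4.3, the rows of $R$ form a $\mathbb K$-basis of $V$. By Lemma 4.2, $R=\Lambda P$ and $\Lambda$ is an invertible $N\times N$ matrix. So the output is $P$.

Steps 1 and 2 fit the cost bound by Proposition 3.2 and Theorem 2.3. From now on, let $d$ be the value chosen in Step 3, which is at most the one in the statement. Step 4 fits the bound by (2) and Proposition 3.2.

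In Step 5, the specification of Algorithm 1 gives $\deg\bar U_0\le\max(c)<d$ and $|\operatorname{cdeg}(\bar H)|\le Nd$. Cutting the columns of $\bar H$ into pieces of degree less than $d$ produces at most $\bar N+N\le3N$ columns. Thus $\bar U_0\bar H$ comes from one product of matrices of dimensions $O(N)$ and degree less than $d$, at cost $\tilde O(N^\omega d)$. Reassembling the pieces and multiplying by $E$ take $O(N^2d)$ additions.

Step 6 inverts $\Lambda$ and multiplies the inverse by the $N\times(N+|\delta|)$ matrix of coefficients of $R$. This costs $\tilde O(N^\omega d)$. ∎

This proves Theorem 1.3.

## 5. Computing relation bases

Let $M$, $F$ and $D$ be as in Theorem 1.2, so that $|\operatorname{cdeg}(M)|=D$. The usual elimination argument provides a first basis of the relations.

**Lemma 5.1.** *Let $H_1$ be the leading $m\times m$ block of the lower Hermite form of*
$$A=\begin{bmatrix}I_m&F\\0&M\end{bmatrix}.$$
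*Then $H_1$ is a basis of $\mathcal R(M,F)$, and $|\operatorname{cdeg}(H_1)|\le D$.*

*Proof.* The elements of $\langle A\rangle$ are the vectors $[p\ \ \ pF+qM]$. So $p$ is a relation if and only if $[p\ \ 0]\in\langle A\rangle$.

Write the Hermite form as $\left[\begin{smallmatrix}H_1&0\\ *&H_2\end{smallmatrix}\right]$. As $H_2$ is nonsingular, a combination of its rows ends in $n$ zeros exactly when it involves only the first $m$ rows. Finally, $|\operatorname{cdeg}(H_1)|=\deg\det H_1\le\deg\det A=D$. ∎

*Proof of Theorem 1.2.* If $F=0$, the answer is $I_m$. We may therefore assume $F\ne0$, which implies $D\ge1$.

**The main case: $m,n\le D$.** Compute $H_1$ by Theorem 2.1, noting that $|\operatorname{cdeg}(A)|=D$. Then compute its $s$-Popov form by Algorithm 2. The cost is
$$\tilde O\Big((m+n)^\omega\Big\lceil\frac D{m+n}\Big\rceil+m^\omega\Big\lceil\frac Dm\Big\rceil\Big)\subseteq\tilde O\big((m+n)^{\omega-1}D\big).$$

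**Reduction to $n\le D$.** Suppose that column $j$ of $M$ has degree zero. Then it is the $j$th unit column, and column $j$ of $F$ is zero. The equation $pF=qM$ forces $q_j=0$. We may thus delete row and column $j$ of $M$ and column $j$ of $F$, as is also done in [13]. This preserves the relations, the hypotheses and $D$. After all such deletions, $n\le D$.

**Reduction to $m\le D$.** Suppose that $m>D$. View the rows $F_i$ as vectors in $\mathbb K^D$, and list them so that the $e_i$ increase for $\prec$. Theorem 2.3 gives a set $J$ of at most $D$ indices and constants $T_{ij}$ such that
$$F_i=\sum_{j\in J,\ e_j\prec e_i}T_{ij}F_j\qquad(i\notin J).$$

Apply the main case to the rows of $F$ and entries of $s$ indexed by $J$, kept in their original order. Let $P_j$, for $j\in J$, be the rows of the resulting basis, padded with zeros outside $J$. Let $(\delta_j)_{j\in J}$ be its column degree, and set $\delta_i=0$ for $i\notin J$. By Lemma 5.1, there are $|\delta|\le D$ standard monomials.

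For $j\in J$, put $v_j=e_j$ if $\delta_j>0$, and $v_j=e_j-P_j$ otherwise. In both cases $e_j-v_j$ is a relation, and $v_j$ is a $\mathbb K$-linear combination of standard monomials that are $\preceq e_j$. Hence, for $i\notin J$,
$$P_i=e_i-\sum_{j\in J,\ e_j\prec e_i}T_{ij}v_j$$
is a relation with leading term $e_i$, and its other monomials are standard. The matrix $P$ with rows $P_1,\ldots,P_m$ is therefore in $s$-Popov form.

For any relation $p$, the vector $p-\sum_{i\notin J}p_iP_i$ is a relation supported on $J$, so it is a combination of the $P_j$ with $j\in J$. Thus $P$ is the required basis.

The rows $P_i$ for $i\notin J$ come from one product of constant matrices, of sizes at most $m\times D$ and $D\times D$. Together with the elimination, this adds $\tilde O(mD^{\omega-1})\subseteq\tilde O(m^{\omega-1}D)$ operations. ∎
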